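# The Band Gap Gain That Survives Unknown Phases: Minimax Limits of Multiband Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiband sensing fuses $M$ narrow subbands of width $B$ spread over an aperture $F$, although each subband carries its own unknown phase and timing offset. We ask how much the aperture then helps in resolving $K$ closely spaced paths. The minimax errors of delay estimation and of full-band reconstruction scale as $(F/B)^r$, and the task is to find $r$. For two subbands we determine it for every $K$. It is $K-1$ for a coherent receiver and $\lfloor(3K-1)/2\rfloor$ with unknown offsets, against $2K-1$ for one subband alone. Thus exactly $\lfloor K/2\rfloor$ of the $K$ powers gained by coherent fusion survive. For $M$ symmetrically placed subbands and $K\ge3$, we find the exact exponent under unknown phases: it rises from about $2K/M$ to about $3K/M$. Timing offsets add at most one. Least squares attains the upper bounds for every placement. The growth of the loss with $K$ is caused by spectral nulls of the channel. The proofs rest on Wronskians, real inflection points of rational functions, and the solution of the Shapiro conjecture.

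**Index Terms**—Multiband sensing, super-resolution, phase distortion, minimax risk, self-calibration.

## I. Introduction

Wireless devices rarely own a wide contiguous band, so ranging and radar systems combine several separated ones [1]–[5]. Hu, Liu, Wan, Han and Zhao [1] distinguish the gain due to the width of the subbands from the gain due to the gaps between them. Their two-stage estimator pursues the second gain while estimating an unknown phase and timing offset in each subband. Their guarantee is convergence to a stationary point. It leaves open how much of the band gap gain any estimator can obtain once these offsets are unknown.

Table I summarizes the closest theory. For one contiguous band, the minimax error for $K$ clustered paths is known [6]–[8]. For several bands, Wan, Liu, Du and Han [9] analyze the Cramér–Rao bound (CRB), in closed form for two paths and two subbands. They find that phase distortions affect resolution only slightly. For arrays with unknown subarray positions, Zhang, Wang, Huang and Eldar [10] show that the CRB diverges with the same power of the source separation as for calibrated arrays. We know of no matching minimax bounds that track $F/B$ for general $K$.

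**TABLE I. Existing limits on resolution.**

| Work | Spectrum | Unknown offsets | Result |
|---|---|---|---|
| [6]–[8] | One band | None | Minimax rates, any $K$ |
| [9] | Multiband | Phase, timing | CRB, closed form for $K=M=2$ |
| [10] | Subarrays | Positions | Order of the CRB in the separation |
| This paper | Multiband | Phase, timing | Minimax rates in the separation and in $F/B$, any $K$ |

These works suggest that self-calibration is nearly free. We show that in the worst case its cost is a power of $F/B$ that grows linearly in $K$. There are three contributions.

- **Sharp limits under unknown phases.** We prove matching bounds for symmetric placements, which include all dual-band and all equally spaced systems. With two subbands, the single unknown relative phase multiplies the minimax error by $(F/B)^{\lceil K/2\rceil}$.
- **The cost of timing offsets.** They add at most one further power of $F/B$, and none with two subbands.
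- **The cause of the loss.** We determine the exponent in terms of the number of spectral nulls of the channel. Without nulls, unknown phases cost at most one power of $F/B$.

Section II sets up the problem. Section III states two key lemmas, and Section IV gives the minimax theorems. Section V interprets them and lists what remains open. Section VI concludes. All proofs are in the Appendix.

*Notations:* $i=\sqrt{-1}$, and $\|\cdot\|$ is the norm of $L^2[-1,1]$. The set $\mathcal E_J(\lambda)$ consists of the sums of at most $J$ terms $\alpha e^{-i\tau x}$ with $\alpha\in\mathbb C$ and $\tau\in[-\lambda,\lambda]$. The space $\Psi_\nu$ consists of the real polynomials of degree less than $\nu$, with $\Psi_0=\{0\}$. A bar over a polynomial conjugates its coefficients. The positive constants $c,C$ may change from line to line. They depend only on $K$, the normalized band centers, and the number $T$ introduced below.

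## II. System Model and Problem Formulation

### A. System Model

We use the OFDM model of [1] with $K\ge2$ paths and $M\ge2$ subbands. Each subband has width $B$ and $N\ge2K$ equally spaced subcarriers. The first and last band centers are $F\ge B$ apart. Map these two centers to $\mp1$, and multiply all delays by $\pi F$. The centers become $-1=x_1<\dots<x_M=1$, and the subcarriers become
$$x_{m,l}=x_m+bu_l,\qquad b=\frac BF,\qquad u_l=-1+\frac{2l}{N-1},\quad 0\le l<N.$$
The placement is *symmetric* if $x_{M+1-m}=-x_m$ for all $m$.

The channel response and the observations are
$$h(x)=\sum_{k=1}^K\alpha_ke^{-i\tau_kx},\qquad y_{m,l}=e^{i\psi_m(x_{m,l})}h(x_{m,l})+w_{m,l}.\tag{1}$$
Here $\tau_1\le\dots\le\tau_K$, the distortion is $\psi_m(x)=\phi_m-\delta_mx$, and the $w_{m,l}$ are independent $\mathcal{CN}(0,\eta^2)$ variables. Put $\sigma=\eta/\sqrt N$.

We compare three receivers, defined by $\psi_m\in\Psi_\nu$:

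- $\nu=0$: the receiver is coherent.
- $\nu=1$: the phases $\phi_m$ are unknown.
- $\nu=2$: the timing offsets $\delta_m$ are unknown too, as in [1].

**Assumption 1** (Search box). $|\tau_k|\le T$ and $|\delta_m|\le T$, where $T$ is a small constant. Gains and phases are unrestricted.

The paths therefore lie in one resolution cell of the full aperture. The box plays the role of the search range that the coarse stage supplies in [1]. Theorem 5 relaxes it.

### B. Problem Formulation

A common phase and a common delay cannot be identified when $\nu=2$. To compare the receivers fairly, we disregard both in all three cases and use the losses
$$d_h(\hat h,h)=\inf_{\psi\in\Psi_2}\|\hat h-e^{i\psi}h\|,\qquad d_\tau(\hat\tau,\tau)=\min\Big\{\Delta,\ \inf_{\delta\in\mathbb R}\max_k|\hat\tau_k-\tau_k-\delta|\Big\}.$$
Both are pseudometrics.

Let $\mathcal R_h$ be the minimax value of $\mathbb E\,d_h$ under Assumption 1. Let $\mathcal R_\tau$ be the minimax value of $\mathbb E\,d_\tau$ when, in addition, $|\alpha_k|\ge a$ and $\tau_{k+1}-\tau_k\ge\Delta$ for all $k$. An exponent $r$ is *achievable* if
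$$\mathcal R_h\le C\,\frac{\sigma}{b^{r}},\qquad \mathcal R_\tau\le C\min\Big\{\Delta,\ \frac{\sigma}{a\,b^{r}\Delta^{2K-2}}\Big\}\tag{2}$$
for all $b\in(0,1]$, $N\ge2K$, $\sigma>0$, $a>0$ and $0<\Delta\le\Delta_0$. Here $\Delta_0$ is a constant of the same kind as $c$. The exponent is *unavoidable* if both reverse inequalities hold in the same range, with $c$ in place of $C$.

For $v=(v_1,\dots,v_M)$ write $\|v\|_N^2=N^{-1}\sum_{m,l}|v_m(x_{m,l})|^2$. By *least squares* we mean any measurable choice of parameters in the search box whose squared residual, in this norm, is within $\sigma^2$ of the infimum. It uses neither $a$ nor $\Delta$.

The answers involve the integers
$$n=2\Big\lfloor\frac{3(K-1)}2\Big\rfloor,\qquad r_0=\Big\lfloor\frac{2K-1}M\Big\rfloor,\qquad r_1=1+\Big\lfloor\frac nM\Big\rfloor,\qquad r_2=1+\Big\lceil\frac nM\Big\rceil.\tag{3}$$

We also study the *$q$-null model*, for $K\ge3$ and even $q$ with $0\le q\le K-1$. In it, the true response has at most $q$ complex zeros in $|x|<1/T$, counted with multiplicity, and $n$ in (3) is replaced by $2K-2+q$. In both models $n$ is even, $2K-2\le n\le3K-3$, and $r_\nu\le2K-1$.

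## III. Stability and Ambiguity of Multiband Fusion

### A. Stability

A subband reveals the $j$th derivative of the response at its center with an error of order $\sigma b^{-j}$. The exponent is therefore the highest order of derivative needed to determine the channel.

The difference of two clustered channels $h,g$ behaves like a polynomial of degree $2K-1$. Sharing its zeros among $M$ centers gives $r_0$. With unknown phases, the ratio $h/g$ need only be flat and unimodular near each center. Flatness is governed by the Wronskian of $h-g$ and $g$, which behaves like a polynomial of degree $3K-3$. The first lemma turns this count into a uniform inequality and extends it to timing offsets.

**Lemma 1** (Stability). *There are $T_0\in(0,1/3]$ and $C$, depending only on $K$ and the centers, with the following property. Let $h,g\in\mathcal E_K(T_0)$, and let $\chi_1,\dots,\chi_M\in\Psi_\nu$ satisfy $|\chi_m'|\le2T_0$. Then some $\psi\in\Psi_\nu$ with $|\psi'|\le1$ satisfies*
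$$\|h-e^{i\psi}g\|\le C\max_{m}\ \max_{0\le j\le r_\nu}\big|(h-e^{i\chi_m}g)^{(j)}(x_m)\big|.\tag{4}$$
*If $h$ has at most $q$ zeros in $|x|<1/T_0$, then (4) holds with the exponents of the $q$-null model.*

The proof is in Appendix B.

### B. Nearly Indistinguishable Channels

The second lemma shows that channels with real delays attain this count.

**Lemma 2** (Hard pairs). *Suppose that either*

- *(a) $r=r_0$, or*
- *(b) $r=r_1$, the placement is symmetric, and $K\ge3$ or $K=M=2$.*

*For all sufficiently small $\varepsilon,\theta>0$, there are $K$-path channels $h,g$ with delays $\tau,\tau'$, and real numbers $\phi_m$ that are all zero in case (a), such that:*

1. *In each channel the gains have modulus at least $c$, and the delays lie in $[-C\varepsilon,C\varepsilon]$ and are at least $\varepsilon/2$ apart.*
2. *$\inf_\delta\max_k|\tau_k-\tau'_k-\delta|\ge c\theta\varepsilon$.*
3. *$|h(x)-e^{i\phi_m}g(x)|\le C\theta\varepsilon^{2K-1}|x-x_m|^r$ whenever $|x-x_m|\le1$.*

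*Case (b) also holds with the exponent of the $q$-null model. Then $h$ and $g$ have at most $q$ zeros in any prescribed disc once $\varepsilon$ is small enough.*

The proof is in Appendices C and D. The case $K=3$, $M=2$ shows the mechanism. For $P=x^5-10x^3-15x$ and $Q=x^2+\frac15$,
$$P\pm20Q=(x\mp1)^4(x\pm4).$$
So for real $t$, the functions $Q+itP$ and $Q-itP$ agree up to a constant phase, with a fourth-order error, at each of $x=\pm1$. Coherent data allow only second order. The proof finds such $P,Q$ in general and deforms $Q\pm itP$ into exact $K$-path channels.

## IV. Minimax Limits

### A. Main Result

**Theorem 3** (Minimax band gap gain). *Let Assumption 1 hold with $0<T\le T_0$.*

1. *For every placement and each $\nu\in\{0,1,2\}$, least squares achieves the exponent $r_\nu$.*
2. *For every placement, $r_0$ is unavoidable when $\nu=0$.*
3. *If the placement is symmetric, and $K\ge3$ or $K=M=2$, then $r_1$ is unavoidable when $\nu=1$ or $\nu=2$.*

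*In particular, for two subbands and every $K\ge2$, the exact exponent is $K-1$ when $\nu=0$ and $\lfloor(3K-1)/2\rfloor$ when $\nu=1$ or $\nu=2$.*

The last statement follows because $r_1=r_2$ whenever $M$ divides $n$, and $n$ is even.

### B. Effect of Spectral Nulls

**Theorem 4** (Cost of a null). *Parts 1 and 3 of Theorem 3 hold in the $q$-null model, with $n=2K-2+q$. The estimator need not know $q$.*

Each null thus costs about $(F/B)^{1/M}$. For $q=0$ we have $r_1\le r_0+1$. This case includes all channels with positive gains, because $\operatorname{Re}e^{-i\tau x}>0$ when $|\tau x|<1$.

### C. Enlarging the Search Box

**Theorem 5** (Single-band search range). *Replace Assumption 1 by $|\tau_k|,|\delta_m|\le1/(2b)$, which allows physical delays and offsets of order $1/B$. All statements about $\mathcal R_\tau$ in Theorem 3 remain true for $\Delta\le\min\{\Delta_0,\ b^{2K-1-r_\nu}\}$.*

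Theorems 3–5 are proved in Appendix E.

## V. Performance Analysis

### A. Resolution Limit

Suppose that $r$ is both achievable and unavoidable. By (2), the delay error falls to a small fraction of $\Delta$ at a separation of order $(\sigma/(ab^r))^{1/(2K-1)}$. In physical units, the resolution limit at high SNR is therefore of order
$$\frac{(\sigma/a)^{1/(2K-1)}}{B^{\gamma}F^{1-\gamma}},\qquad\gamma=\frac r{2K-1}.$$
The denominator acts as an effective bandwidth. As $K$ grows, $\gamma$ tends to $1/M$ for a coherent receiver, and to $3/(2M)$ for a symmetric placement with unknown offsets. With two subbands these limits correspond to $B^{1/2}F^{1/2}$ and $B^{3/4}F^{1/4}$.

**TABLE II. The exponent $r$. The first row is the known bounded-noise rate [7].**

| $K$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| One subband | 5 | 7 | 9 | 11 | 13 |
| Two subbands, coherent | 2 | 3 | 4 | 5 | 6 |
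| Two subbands, $\nu=1$ or $2$ | 4 | 5 | 7 | 8 | 10 |
| Three equally spaced, coherent | 1 | 2 | 3 | 3 | 4 |
| Three equally spaced, $\nu=1$ | 3 | 3 | 5 | 5 | 7 |
| Three equally spaced, $\nu=2$ | 3 | 3 or 4 | 5 | 5 or 6 | 7 |

The power of $\Delta$ in (2) does not depend on calibration, in line with [10]. The loss appears in the power of $F/B$. It is large only when there are several paths and several nulls, so the two-path analysis of [9] cannot show its growth.

### B. Cases Left Open

With timing offsets and $M\nmid n$, our bounds for symmetric placements differ by one power of $F/B$.

For asymmetric placements the upper bounds hold, but we do not prove them sharp. Applying Lemma 2 to the set $\{\pm x_m\}$, which has at most $2M-2$ points, shows that $\max\{r_0,\,1+\lfloor n/(2M-2)\rfloor\}$ is unavoidable there when $K\ge3$ and $\nu\ge1$.

The constants are not explicit, and we make no claim about the cost of computing the least squares fit.

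## VI. Conclusions

Separated subbands improve delay resolution even without phase coherence, but in the worst case by much less than coherent processing does. In a dual-band system the gain over one subband falls from $(F/B)^K$ to $(F/B)^{\lfloor K/2\rfloor}$. Phase calibration restores nothing less than a factor $(F/B)^{\lceil K/2\rceil}$ to a time-synchronized receiver, whereas timing calibration alone leaves the exponent unchanged. Whether an asymmetric placement can reduce the loss is a natural next question.

## Appendix

Throughout, $L=i\,d/dx$, so that $Le^{-i\tau x}=\tau e^{-i\tau x}$. We write $|v|_*=\max_{0\le j<2K}|v^{(j)}(0)|$.

### A. Preliminary Results

**Lemma 6.**

1. *If $v\in\mathcal E_{2K}(2)$, then $|v|_*\le C\|v\|$.*
2. *If $v\in\mathcal E_{2K}(1)$ and $N\ge2K$, then $\max_{j<2K}\max_{u\in[-1,1]}|v^{(j)}(u)|\le C\big(N^{-1}\sum_l|v(u_l)|^2\big)^{1/2}$.*
3. *Let $J\le2K$ and $v_k\in\mathcal E_J(\lambda_k)$, with $\lambda_k\to0$ and $\|v_k\|$ bounded. Then a subsequence converges locally uniformly in $\mathbb C$ to a polynomial of degree less than $J$.*

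*Proof.* A function in $\mathcal E_J(\lambda)$ solves $A(L)v=0$ for a monic $A$ of degree $J$ with roots in $[-\lambda,\lambda]$. Solutions depend continuously, locally uniformly in $\mathbb C$, on the roots and on the initial values at $0$. In particular, the left side of part 2 is at most $C|v|_*$.

Suppose part 1 or 2 fails along a sequence. Normalize $|v|_*=1$ and pass to a subsequence. The limit is a nonzero function $\sum_k\pi_k(x)e^{-it_kx}$ with distinct $t_k$ and polynomials $\pi_k$ satisfying $\sum_k(1+\deg\pi_k)\le2K$.

In part 1, and in part 2 if $N\to\infty$, this limit vanishes on $[-1,1]$, which is impossible. Otherwise we may take $N$ constant. The limit then vanishes at $2K$ consecutive points of a grid with step $\beta\le2/3$. The numbers $e^{-it_k\beta}$ are distinct, so the confluent Vandermonde matrix is invertible and every $\pi_k$ is zero. This is again a contradiction.

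Part 3 follows from part 1 and continuity, since the limit solves $L^Jv=0$. ∎

The next lemma is the standard annihilating filter argument; compare [8].

**Lemma 7.** *Let $h,g\in\mathcal E_K(2)$ have ordered delays $\tau_k,\tau_k'$, $1\le k\le K$. Suppose the gains of $h$ have modulus at least $a$ and its delays are at least $\Delta$ apart. Let $D\ge\Delta$ be the diameter of the set of all $2K$ delays. Then*
$$a\,\Delta^{2K-3}D\,\min\{\Delta,\max_k|\tau_k-\tau_k'|\}\le C|h-g|_*.$$

*Proof.* Apply $\prod_{j\ne k}(L-\tau_j)\prod_j(L-\tau_j')$ to $h-g$ and evaluate at $0$. This gives
$$a\prod_{j\ne k}|\tau_k-\tau_j|\prod_j|\tau_k-\tau_j'|\le C|h-g|_*.$$
Suppose some $\tau_k$ is at least $\Delta/2$ from every $\tau_j'$. For that $k$, all $2K-1$ factors are at least $\Delta/2$ and one is at least $D/2$, which proves the claim.

Otherwise each of the disjoint intervals $(\tau_k-\Delta/2,\tau_k+\Delta/2)$ contains exactly one delay of $g$, namely $\tau_k'$. Choose $k$ maximizing $|\tau_k-\tau_k'|$. The other $2K-2$ factors are at least $\Delta/2$, and one of them is at least $D/2$. ∎

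The following bound is in the spirit of Klein's formula for real plane curves [11]. We prove it directly.

**Lemma 8.** *Let $R=P/Q$ be a real rational function in lowest terms, with $R''\not\equiv0$ and with $\kappa$ distinct non-real poles. Then $R''$ has at most $\max\{\deg P,\deg Q+1\}-2+\kappa$ real zeros, counted with multiplicity.*

*Proof.* Let $G(z)=R[z,z,\bar z]$ be the second divided difference. It is continuous away from the poles and equals $R''/2$ on $\mathbb R$. Off $\mathbb R$,
$$G(z)=\frac1{z-\bar z}\Big(R'(z)-\frac{R(z)-R(\bar z)}{z-\bar z}\Big).\tag{5}$$
Adding an affine function to $R$ does not change $G$.

For $R=z^{k+2}$ with $k\ge0$, we get $G=H_k(z):=\sum_{j=0}^k(j+1)z^j\bar z^{k-j}$. The polynomial $\sum_{j\le k}(j+1)w^j$ is the derivative of $1+w+\dots+w^{k+1}$, whose roots are simple and unimodular. By the Gauss–Lucas theorem, its $k$ roots lie in $|w|<1$. Hence $H_k$ has no zero on the unit circle and has winding number $2k-k=k$. For $R=z^{-k}$ with $k\ge1$, we get $G=H_{k-1}(1/z)/(z^2\bar z)$, which has winding number $-k$.

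These model functions are homogeneous. So near a real point, or near $\infty$, the leading non-affine Laurent term of $R$ determines the winding number of $G$. The local indices of $G$ are as follows.

- A real zero of $R''$ of order $k$ has index $k$.
- A real pole of $R$ of order $k$ has index $-k$.
- A non-real pole of order $k$ has index $-k-1$, because $R'$ dominates in (5).
- A non-real zero $z_0$ of $G$ is isolated and has positive index. To see this, subtract a real affine function so that $R(z_0)=0$. Then (5) gives $R'(z_0)=0$, so $R$ vanishes at $z_0$ to some order $k\ge2$. Again $R'$ dominates in (5), and the index is $k-1$.

Zeros of $G$ do not accumulate at the poles or at $\infty$, so they are finite in number. On a large circle, the winding number is $\deg P-\deg Q-2$ if $\deg P\ge\deg Q+2$, and at most $-1$ otherwise. It equals the sum of the indices. If $Z_{\mathbb R}$ counts the real zeros of $R''$, this gives
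$$Z_{\mathbb R}-\deg Q-\kappa\le\max\{\deg P,\deg Q+1\}-\deg Q-2.\qquad∎$$

### B. Proof of Lemma 1

Write $r=r_\nu$, and suppose the lemma fails. Then there is a sequence of tuples $(h,g,\chi_1,\dots,\chi_M)$, whose delays and slopes tend to zero, such that
$$\rho:=\min_{\psi\in\Psi_\nu,\ |\psi'|\le1}\|h-e^{i\psi}g\|>0,\qquad(h-e^{i\chi_m}g)^{(j)}(x_m)=o(\rho)\quad(j\le r).\tag{6}$$
We suppress the sequence index and pass to subsequences freely. Normalize $\max\{\|h\|,\|g\|\}=1$, so that $\rho\le2$.

If $\nu=0$, Lemma 6 shows that $(h-g)/\rho$ tends to a nonzero polynomial of degree at most $2K-1$. By (6) it has at least $M(r+1)\ge2K$ zeros, which is impossible. From now on $\nu\in\{1,2\}$, so $Mr>n\ge2K-2$.

*Step 1: The two channels have the same limit.* By Lemma 6, $h\to Q$ and $g\to Q_1$, both polynomials of degree at most $K-1$. Also $e^{i\chi_m}\to\omega_m$, a unimodular constant. By (6), $Q-\omega_mQ_1$ vanishes to order at least $r+1$ at $x_m$.

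Hence $Q\bar Q-Q_1\bar Q_1$ and $Q'Q_1-QQ_1'$ each have at least $Mr>2K-2$ zeros, and both vanish identically. It follows that $Q\ne0$ and $Q=\omega Q_1$ with $|\omega|=1$. In particular $\rho\to0$. In the $q$-null case, Hurwitz's theorem gives $\deg Q\le q$.

*Step 2: The normalized difference.* Let $\psi$ attain the minimum in (6). Any limit of $e^{i\psi}$ multiplies $Q_1$ into $\omega Q_1$, so $\psi'\to0$. Replace $g$ by $e^{i\psi}g$ and $\chi_m$ by $\chi_m-\psi$. All delays and slopes still tend to zero, and now $g\to Q$ and $\|h-g\|=\rho$. By Lemma 6,
$$u:=(h-g)/\rho\to iP,\qquad\deg P\le2K-1,\qquad\|P\|=1.$$
The slope constraint in (6) is eventually inactive. So $\operatorname{Re}\langle u,i\lambda g\rangle=0$ for every $\lambda\in\Psi_\nu$. In the limit $\operatorname{Re}\langle P,\lambda Q\rangle=0$, and therefore
$$R:=P/Q\notin\Psi_\nu.\tag{7}$$

*Step 3: Conditions at the centers.* Choose $\chi_m(0)\in[-\pi,\pi]$ and put $\gamma_m=|\chi_m(0)|+|\chi_m'|$. By (6), the derivatives of orders $0,\dots,r$ of
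$$u-\frac{e^{i\chi_m}-1}{\rho}\,g\tag{8}$$
tend to zero at $x_m$. Let $z_m$ be the order of vanishing of $Q$ at $x_m$. Each center is of one of two types.

- *Regular:* $\gamma_m/\rho$ is bounded. Then $\chi_m/\rho\to\lambda_m\in\Psi_\nu$, and $P-\lambda_mQ$ vanishes to order at least $r+1$ at $x_m$.
- *Singular:* $\gamma_m/\rho\to\infty$. Multiply (8) by $\rho/\gamma_m$. The function $(e^{i\chi_m}-1)/\gamma_m$ tends to a nonzero polynomial of degree less than $\nu$. Indeed, the limit is $i\lim\chi_m/\gamma_m$ if $\gamma_m\to0$, and a nonzero constant otherwise. Hence $z_m\ge r+2-\nu$.

Since $Mr>\deg Q$, at least one center is regular.

*Step 4: $R$ is real.* The polynomial $Y=P\bar Q-\bar PQ$ vanishes to order at least $r+1$ at regular centers, and at least $z_m$ at singular ones. If $\nu=1$, this gives $M(r+1)\ge n+3$ zeros. If $\nu=2$, it gives $Mr+1\ge n+M+1\ge n+3$ zeros. In both models, $\deg Y\le\deg P+\deg Q\le n+2$. So $Y=0$, and $R$ is a real rational function.

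*Step 5: A degree bound.* We claim that
$$\max\{\deg P,\deg Q+1\}+\deg Q\le n+1.\tag{9}$$
This is immediate in the $q$-null case, and also for odd $K$, where $n=3K-3$. In the remaining case $K$ is even and $n=3K-4$. It then suffices to show that $\deg Q=K-1$ forces $\deg P<2K-1$.

Let $A_h,A_g$ be the real monic polynomials of degree $K$ whose roots are the delays of $h$ and $g$. Then
$$A_h(L)u=\Lambda(L)g,\qquad\Lambda=(A_g-A_h)/\rho,$$
where $\Lambda$ is real and has degree less than $K$. The left side tends to $iL^KP$. If $\deg Q=K-1$, the limits of $g,Lg,\dots,L^{K-1}g$ are linearly independent, so $\Lambda$ converges to a real polynomial $\Lambda_\infty$. Writing $P_j,Q_j$ for coefficients and comparing the terms in $x^{K-1}$ gives
$$i^{K+1}\frac{(2K-1)!}{(K-1)!}P_{2K-1}=\Lambda_\infty(0)\,Q_{K-1}.$$
Since $K$ is even, $P_{2K-1}/Q_{K-1}$ is purely imaginary. By Step 4 it is also real, so it is zero. This proves (9).

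*Step 6: Counting zeros.* Let $\nu=1$. The Wronskian $P'Q-PQ'$ is nonzero by (7) and Step 4, and has degree at most $n$ by (9). It vanishes to order at least $r$ at every center, of either type. This contradicts $Mr>n$.

Let $\nu=2$. By (7) and Step 4, $R''\not\equiv0$. If $r-1-z_m>0$, then $x_m$ is regular and $R''$ vanishes there to order at least $r-1-z_m$. Moreover, $R$ has at most $\deg Q-\sum_mz_m$ non-real poles. Cancelling common factors only lowers degrees, so Lemma 8 and (9) give
$$M(r-1)-\sum_mz_m\le n-1-\sum_mz_m.$$
This contradicts $M(r_2-1)\ge n$. ∎

### C. An Extremal Rational Function

We use two published results. A *net* of degree $p$ consists of $p-1$ non-crossing chords in the upper half-plane, each joining two distinct points of $\mathbb R\cup\{\infty\}$. Parallel chords are allowed, and chords are taken up to isotopy.

**Existence and uniqueness** ([12], [13]; see the Corollary in [14, §1]). For each net there is a real rational function $R$ of degree $p$, unique up to composition on the left with a Möbius map, such that $R^{-1}(\mathbb R\cup\{\infty\})$ meets the upper half-plane in that net. Its critical points are the endpoints of the chords. The multiplicity of each is the number of chords ending there. The function $R$ is injective on the closure of each face.

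**Transversality** ([15, Corollary 6.3]). Let $\zeta_j\in\mathbb R\cup\{\infty\}$ be distinct, and let $1\le s_j\le p-1$ with $\sum s_j=2p-2$. In the Grassmannian of two-dimensional spaces of polynomials of degree at most $p$, let $\Omega_j$ consist of the spaces that contain a nonzero polynomial vanishing to order at least $s_j+1$ at $\zeta_j$. At $\infty$ this means degree at most $p-s_j-1$. Then the Schubert varieties $\Omega_j$ intersect transversally.

Now let the placement be symmetric. Put $p=2K-1$ and $s=\lfloor n/M\rfloor=r_1-1$. Let $s_m=s$ if $x_m\ne0$, and $s_m=2\lceil s/2\rceil$ if $x_m=0$. Define
$$Z(x)=\prod_m(x-x_m)^{s_m},\qquad n_0=\deg Z,\qquad q_0=\max\{0,\,n_0-2K+2\}.$$
The polynomial $Z$ is even. Its degree $n_0$ is the least even integer not below $Ms$, so $n_0\le n$. Thus $q_0$ is even and $q_0\le K-1$. In the $q$-null model, $q_0\le q$.

Call $(P,Q)$ *admissible* if $P$ is real, monic and odd of degree $p$, and $Q$ is real, monic and even of degree $q_0$.

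**Lemma 9.** *There is an admissible pair such that $Q(x_m)\ne0$ for all $m$ and $Z$ divides $W=P'Q-PQ'$. At this pair, the map $(P,Q)\mapsto W\bmod Z$, from admissible pairs to even real polynomials of degree less than $n_0$, has surjective derivative.*

*Proof.* If $q_0=0$, take $Q=1$ and $P'=p\,x^{p-1-n_0}Z$. Surjectivity holds because $W=P'$.

Let $q_0>0$. Then $s\ge1$ and $n_0=p+q_0-1$. The number $s_\infty=p-q_0-1=n_0-2q_0$ is even and at least $K-1$.

*The net.* Give the center $x_m$ a total of $s_m$ slots for chord ends.

- If $M$ is even, join $x_{2j-1}$ to $x_{2j}$ by $s$ chords for each $j$. This fills every slot.
- If $M$ is odd, put $k=\lceil s/2\rceil$. Moving outward from $0$ on both sides, join consecutive centers by $k,s-k,k,\dots$ chords. At most $2k$ slots stay free. We have $2k\le s_\infty$, because $s\le n/3\le K-1\le s_\infty$ and $s_\infty$ is even.

In both cases we obtain a mirror-symmetric system of at least $(n_0-s_\infty)/2=q_0$ chords. Since $q_0$ is even, we can keep a mirror-symmetric subset of exactly $q_0$ of them. Join each of the $s_\infty$ slots now free to $\infty$.

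The result is a mirror-symmetric net with $q_0+s_\infty=p-1$ chords. Its finite chords join only neighboring centers, so every $x_m$ shares a face with $\infty$.

*The function.* Let $R$ realize this net, normalized so that $R(\infty)=\infty$ and $R=P/Q$ with $P,Q$ real, monic and coprime. The local degree at $\infty$ is $p-q_0$, so $\deg P=p$ and $\deg Q=q_0$. Injectivity on closed faces gives $R(x_m)\ne\infty$, that is, $Q(x_m)\ne0$. The prescribed critical points give $Z\mid W$.

The function $R(-x)$ has the same net, so it is an affine function of $R$. Since $p-q_0$ is odd, $R(-x)=-R(x)+\text{const}$. After subtracting a constant, $R$ is odd. Then $Q$ is even and $P$ is odd.

*The derivative.* Apply transversality at $x_1,\dots,x_M,\infty$. Near $\operatorname{span}(P,Q)$, the variety at $\infty$ is parametrized by monic pairs of degrees $p$ and $q_0$, with $P$ taken modulo $Q$. Since $Q(x_m)\ne0$, the variety at $x_m$ has the independent local equations $(P/Q)^{(j)}(x_m)=0$, $1\le j\le s_m$. An invertible triangular change turns these into $W^{(j)}(x_m)=0$, $0\le j<s_m$.

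Transversality therefore says that a variation $(\dot P,\dot Q)$ with $\dot W\equiv0\bmod Z$ has $\dot Q=0$ and $\dot P\in\mathbb CQ$. For an admissible variation $\dot P$ is odd, so it is zero. Hence the derivative is injective. Its domain has dimension $(p-1)/2+q_0/2=n_0/2$, which is also the dimension of its target. ∎

### D. Proof of Lemma 2

**Case (a).** Take $\tau_k=k\varepsilon$ and $\tau_k'=\tau_k+(-1)^k\theta\varepsilon$, with $\theta\le1/4$. With $t,t'$ ranging over these $2K$ delays, let
$$v_0(x)=\sum_t\frac{e^{-itx}}{\prod_{t'\ne t}(-i)(t-t')}.$$
This divided difference tends to $x^{2K-1}/(2K-1)!$ as $\varepsilon\to0$, uniformly in $\theta$. Its derivatives of orders $2K-Mr_0,\dots,2K-1$ tend to a basis of the polynomials of degree less than $Mr_0$. All these orders are positive.

By Hermite interpolation, there are bounded coefficients $c_j$ such that $v=v_0+\sum_{j=2K-Mr_0}^{2K-1}c_jv_0^{(j)}$ vanishes to order $r_0$ at each center. The gains of $v$ are $1+O(\varepsilon)$ times those of $v_0$, whose moduli are of order $1/(\theta\varepsilon^{2K-1})$. Split $\theta\varepsilon^{2K-1}v=h-g$ according to the two sets of delays. Properties 1 and 2 are clear. Property 3 follows from Taylor's formula, since $v$ is locally uniformly bounded in $\mathbb C$.

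**Case (b) with $K\ge3$.** We use moments as local coordinates, as in the single-band lower bounds of [7], [16]. The second channel will be the mirror image of the first, an ambiguity familiar from phase retrieval.

*Base configuration.* Let $\xi_k^0=k-(K+1)/2$ and $S(\xi)=\prod_k(\xi-\xi_k^0)$. Let $\Gamma$ be the polynomial of degree $K-1-q_0$ that has the form $(1+\xi^2)^j$ for odd $K$, and $\xi(1+\xi^2)^j$ for even $K$. Put $\alpha_k^0=\Gamma(\xi_k^0)/S'(\xi_k^0)$.

These gains are real and nonzero. They satisfy $\alpha_k^0=\alpha_{K+1-k}^0$ and, since $K\ge3$, $\alpha_K^0>0>\alpha_{K-1}^0$. Their moments $\mu_j^0=\sum_k\alpha_k^0(\xi_k^0)^j$ vanish for odd $j$ and for $j<q_0$, while $\mu_{q_0}^0=1$.

The map from real $(\alpha,\xi)$ to the moments $(\mu_0,\dots,\mu_p)$ is an analytic diffeomorphism near $(\alpha^0,\xi^0)$. Indeed, its Jacobian is a confluent Vandermonde determinant times $\prod_k\alpha_k^0$.

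*Deformation.* For an admissible pair $\tilde P=\sum P_jx^j$, $\tilde Q=\sum Q_jx^j$ near the pair of Lemma 9, prescribe
$$\mu_j=\begin{cases}\dfrac{j!}{q_0!}(-i\varepsilon)^{q_0-j}Q_j,&j\text{ even},\ j\le q_0,\\[2mm]\mu_j^0,&j\text{ even},\ q_0<j<p,\\[2mm]\theta\,\dfrac{j!}{p!}(-i\varepsilon)^{p-j}P_j,&j\text{ odd},\ j\le p.\end{cases}$$
These numbers are real, and they equal $\mu_j^0$ at $\varepsilon=\theta=0$. For small $\varepsilon,\theta$ they therefore define $(\alpha,\xi)$ analytically. Set
$$h(x)=\sum_k\alpha_ke^{-i\varepsilon\xi_kx}=\sum_{j\ge0}\mu_j\frac{(-i\varepsilon x)^j}{j!},\qquad g(x)=h(-x).$$
Property 1 holds by continuity.

At $\theta=0$ the configuration and its mirror image have the same moments up to order $p$. By local injectivity they coincide, so $h$ is even. The odd part of $h$ is therefore divisible by $\theta$, and the series gives
$$h=\frac{(-i\varepsilon)^{q_0}}{q_0!}\,U+\theta\,\frac{(-i\varepsilon)^p}{p!}\,V.\tag{10}$$
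Here $U$ is even and $V$ is odd. Both are real on $\mathbb R$, entire in $x$, and jointly analytic in $x$ and the parameters. At $\varepsilon=0$ they equal $\tilde Q$ and $\tilde P$.

*Exact matching.* The remainder of $V'U-VU'$ modulo $Z$ is an even real polynomial of degree less than $n_0$. By Lemma 9 and the implicit function theorem, we can choose $(\tilde P,\tilde Q)$ as an analytic function of $(\varepsilon,\theta)$, equal to $(P,Q)$ at the origin, so that this remainder vanishes.

Since $Q(x_m)\ne0$, the real numbers $\lambda_m=V(x_m)/U(x_m)$ are bounded. The function $V-\lambda_mU$ vanishes to order at least $s+1=r_1$ at $x_m$.

Write (10) as $h=A_0(U+itV)$, where $A_0,t$ are real and $|A_0t|=\theta\varepsilon^p/p!$. Then $g=A_0(U-itV)$. With $e^{i\phi_m}=(1+it\lambda_m)/(1-it\lambda_m)$,
$$h-e^{i\phi_m}g=\frac{2iA_0t}{1-it\lambda_m}\,(V-\lambda_mU).$$
Taylor's formula now gives property 3.

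On any fixed disc, $U\pm itV-\tilde Q\to0$ as $\varepsilon\to0$, uniformly in $\theta$. Since $\tilde Q$ is monic of degree $q_0$ with bounded coefficients, Rouché's theorem on a large disc gives the statement about zeros.

*Displacement of the delays.* The ordered delays satisfy $\tau_k-\tau_k'=\varepsilon(\xi_k+\xi_{K+1-k})$, and this vanishes at $\theta=0$. Let a dot denote $\partial/\partial\theta$ at $\varepsilon=\theta=0$. Then $\dot\mu_j=0$ for $j<p$, and $\dot\mu_p=1$. Testing these relations against the monic polynomial $S(\xi)^2/(\xi-\xi_k^0)$ of degree $p$ gives
$$\alpha_k^0\,\dot\xi_k\,S'(\xi_k^0)^2=1.$$
Hence $\tau_k-\tau_k'=\theta\varepsilon\,(2\dot\xi_k+o(1))$ as $(\varepsilon,\theta)\to0$, with $\dot\xi_K>0>\dot\xi_{K-1}$. No common shift cancels displacements of opposite signs, which proves property 2.

**Case (b) with $K=M=2$.** Here $r_1=2$. For real $\alpha,\beta,\gamma$ consider
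$$H_\zeta(x)=e^{-i\gamma x}\Big(\alpha\cos(\sqrt\zeta\,x)+i\beta\,\frac{\sin(\sqrt\zeta\,x)}{\sqrt\zeta}\Big),$$
which is analytic in $\zeta$. At $\zeta=0$,
$$|H_0(1)|^2=\alpha^2+\beta^2,\qquad\frac{H_0'(1)}{H_0(1)}=\frac{\beta^2+i\alpha\beta}{\alpha^2+\beta^2}-i\gamma.$$
These three real quantities are local coordinates near $(\alpha,\beta,\gamma)=(1,1,0)$. We can therefore choose $\alpha,\beta,\gamma$ as analytic functions of $\zeta$, starting from that point, so that $|H_\zeta(1)|$ and $H_\zeta'(1)/H_\zeta(1)$ are constant.

The value and the derivative of $H_\zeta/H_\zeta(1)$ at $1$ then do not depend on $\zeta$. Consequently, for $|x-1|\le1$,
$$\Big|H_\zeta(x)-\frac{H_\zeta(1)}{H_{\zeta'}(1)}H_{\zeta'}(x)\Big|\le C|\zeta-\zeta'|\,|x-1|^2,$$
and the factor $H_\zeta(1)/H_{\zeta'}(1)$ is unimodular. The same holds at $-1$, because $H_\zeta(-x)=\overline{H_\zeta(x)}$ on $\mathbb R$.

Take $\zeta=\varepsilon^2$, $\zeta'=\varepsilon^2(1+\theta)^2$, $h=\varepsilon H_\zeta$ and $g=\varepsilon H_{\zeta'}$. The gains are close to $\pm1/2$, and $\gamma=O(\varepsilon^2)$. The two delay separations are $2\varepsilon$ and $2\varepsilon(1+\theta)$. Properties 1–3 follow. ∎

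### E. Proofs of Theorems 3–5

*The least squares residual.* Let hats denote the least squares estimates, and put $v_m=e^{i\psi_m}h-e^{i\hat\psi_m}\hat h$. For either search box, the function $u\mapsto v_m(x_m+bu)$ lies in $\mathcal E_{2K}(1)$. By part 2 of Lemma 6, its supremum and total variation on $[-1,1]$ are at most $C\|v\|_N$. Summation by parts gives
$$\Big|\frac1N\sum_{m,l}w_{m,l}\overline{v_m(x_{m,l})}\Big|\le C\,\Xi\,\|v\|_N,\qquad\Xi=\frac1N\sum_m\max_j\Big|\sum_{l\le j}w_{m,l}\Big|.$$
Doob's inequality gives $\mathbb E\,\Xi\le2M\sigma$. Comparing the fitted residual with that of the true parameters yields $\|v\|_N^2\le2C\,\Xi\,\|v\|_N+\sigma^2$. Hence
$$\mathbb E\|v\|_N\le C\sigma.\tag{11}$$

*Upper bounds in Theorems 3 and 4.* Apply Lemma 1 with $g=\hat h$ and $\chi_m=\hat\psi_m-\psi_m$. The function $h-e^{i\chi_m}g$ lies in $\mathcal E_{2K}(1)$ and has the same modulus as $v_m$ on $\mathbb R$. Since $r_\nu<2K$, part 2 of Lemma 6, rescaled to each subband, bounds the right side of (4) by $Cb^{-r_\nu}\|v\|_N$. Thus
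$$\|h-e^{i\psi}\hat h\|\le Cb^{-r_\nu}\|v\|_N\quad\text{for some }\psi\in\Psi_\nu\text{ with }|\psi'|\le1.$$
Now apply part 1 of Lemma 6, and then Lemma 7 with $D\ge\Delta$, to $h$ and $e^{i\psi}\hat h$. This gives
$$d_\tau(\hat\tau,\tau)\le\frac{C\|v\|_N}{a\,b^{r_\nu}\Delta^{2K-2}}.\tag{12}$$
Together with (11) and $d_\tau\le\Delta$, these two bounds prove (2).

*Lower bounds in Theorems 3 and 4.* We use Le Cam's two-point method. If the noiseless data of two parameter points differ by $v$, the Kullback–Leibler divergence between their laws is $\|v\|_N^2/\sigma^2$. When it is at most $1$, Pinsker's inequality and the triangle inequality show that every estimator has risk at least $c$ times their distance at one of the two points.

For $\mathcal R_\tau$, take the pair of Lemma 2 with $\varepsilon=2\Delta$, and multiply both channels by $a/c$. Give $h$ no distortion, and give $g$ the phases $\phi_m$. Both points lie in the parameter set when $\Delta_0$ is small enough, and
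$$\|v\|_N\le Ca\theta\Delta^{2K-1}b^r.$$
Choose $\theta=c'\min\{1,\ \sigma/(a\Delta^{2K-1}b^r)\}$ with $c'$ small. The divergence is then at most $1$. By property 2 the distance is at least $c\theta\Delta$, which is the required bound.

For $\mathcal R_h$, fix one pair from Lemma 2 that lies in the parameter set. We have $d_h(h,g)>0$. Indeed, property 2 excludes $h=e^{i\psi}g$, and $\|h-e^{i\psi}g\|^2\to\|h\|^2+\|g\|^2$ as $|\psi'|\to\infty$. Multiply both channels by $c'\sigma b^{-r}$. By property 3 the divergence is at most $1$, while the distance is at least $c\sigma b^{-r}$.

*Theorem 5.* The lower bounds persist because the parameter set has grown. For the upper bound it suffices to prove (12). Let $D_m$ be the diameter of the set of numbers $\tau_k+\delta_m$ and $\hat\tau_k+\hat\delta_m$, $1\le k\le K$.

Suppose $D_m>T_0$ for some $m$. Apply Lemma 7 to the two terms of $v_m(x_m+bu)$. The true delays are now at least $b\Delta$ apart, and the diameter is $bD_m$. With part 2 of Lemma 6, we obtain
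$$d_\tau(\hat\tau,\tau)\le\frac{C\|v\|_N}{a\,b^{2K-1}\Delta^{2K-3}}.$$
This implies (12), because $\Delta\le b^{2K-1-r_\nu}$.

Suppose instead that $D_m\le T_0$ for all $m$. Put
$$h_0=e^{i\tau_1x}h,\qquad g_0=e^{i\tau_1x}e^{i(\hat\psi_1-\psi_1)}\hat h,\qquad\chi_m=(\hat\psi_m-\psi_m)-(\hat\psi_1-\psi_1).$$
Then $h_0,g_0\in\mathcal E_K(T_0)$ and $|\chi_m'|\le D_m+D_1\le2T_0$. Moreover, $|h_0-e^{i\chi_m}g_0|=|v_m|$ on $\mathbb R$. The argument that led to (12) applies to $h_0$ and $g_0$, and $d_\tau$ is unchanged by common shifts. ∎

## References

[1] Z. Hu, A. Liu, Y. Wan, T. X. Han, and M. Zhao, "A two-stage multiband WiFi sensing scheme via stochastic particle-based variational Bayesian inference," arXiv:2207.10427.

[2] K. M. Cuomo, J. E. Piou, and J. T. Mayhan, "Ultrawide-band coherent processing," *IEEE Trans. Antennas Propag.*, vol. 47, 1999.

[3] D. Vasisht, S. Kumar, and D. Katabi, "Decimeter-level localization with a single WiFi access point," in *Proc. USENIX NSDI*, 2016.

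[4] M. B. Khalilsarai, S. Stefanatos, G. Wunder, and G. Caire, "WiFi-based indoor localization via multi-band splicing and phase retrieval," arXiv:1903.02367.

[5] T. Kazaz, G. J. M. Janssen, J. Romme, and A.-J. van der Veen, "Delay estimation for ranging and localization using multiband channel state information," arXiv:2111.10682.

[6] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[7] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," *Inf. Inference*, vol. 10, pp. 515–572, 2021.

[8] P. Liu and H. Zhang, "A theory of computational resolution limit for line spectral estimation," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] Y. Wan, A. Liu, R. Du, and T. X. Han, "Fundamental limits and optimization of multiband sensing," arXiv:2207.10306.

[10] G. Zhang, Y. Wang, T. Huang, and Y. C. Eldar, "Fundamental limit of angular resolution in partly calibrated arrays with position errors," arXiv:2503.21110.

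[11] F. Klein, "Eine neue Relation zwischen den Singularitäten einer algebraischen Curve," *Math. Ann.*, vol. 10, 1876.

[12] A. Eremenko and A. Gabrielov, "Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry," *Ann. of Math.*, vol. 155, pp. 105–129, 2002.

[13] A. Eremenko, A. Gabrielov, M. Shapiro, and A. Vainshtein, "Rational functions and real Schubert calculus," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

[14] A. Eremenko and A. Gabrielov, "Elementary proof of the B. and M. Shapiro conjecture for rational functions," arXiv:math/0512370.

[15] E. Mukhin, V. Tarasov, and A. Varchenko, "Schubert calculus and representations of the general linear group," *J. Amer. Math. Soc.*, vol. 22, 2009; arXiv:0711.4079.

[16] A. Akinshin, G. Goldman, and Y. Yomdin, "Geometry of error amplification in solving Prony system with near-colliding nodes," arXiv:1701.04058.
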